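# Augmented Iterative Trajectory without Convergence Rates: A Short Proof and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-Level Optimization (BLO) is often approximated by unrolling an iterative method for the Lower-Level (LL) subproblem. Liu, Liu, Zeng and Zhang proved that this approximation remains consistent for a non-convex LL subproblem if the initial point is optimized and the Upper-Level (UL) objective is maximized along the trajectory. Their proof extracts nested subsequences of best iterates, and its hypothesis is verified by a separate rate theorem for each LL method. We give a shorter, self-contained proof. It rests on one observation: a trajectory cannot stay long in a compact set that contains no LL stationary point. One choice of the set proves the theorem, and another verifies its hypothesis. The accelerated method needs no analysis of its own, because on a bounded domain it is a projected gradient method with an $O(1/k)$ error.

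## 1 Introduction

Hyperparameter selection, meta learning and architecture search all lead to nested problems of the form

$$
\min_{x\in\mathcal X,\;y}F(x,y)\quad\text{s.t.}\quad y\in\mathcal S(x):=\operatorname*{argmin}_{y'\in\mathcal Y}f(x,y'),\tag{1}
$$

where $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$. In this optimistic model the leader minimizes the value function

$$
\varphi(x):=\inf_{y\in\mathcal S(x)}F(x,y).
$$

Unrolling replaces $\mathcal S(x)$ by the last of $K$ iterates of an LL method. Without convexity this can fail, since a fixed initial point may lead to the wrong stationary point.

The Augmented Iterative Trajectory (AIT) of Liu, Liu, Zeng and Zhang [1] makes the initial point a decision variable and charges the leader the largest value of $F$ along the trajectory. Their main result [1, Theorem 4.6] says that minimizers of this surrogate accumulate only at minimizers of $\varphi$, whenever the LL method has a certain *weak LL property*. They verify the property for projected gradient and for an accelerated method [1, Theorems 4.8 and 4.9].

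### 1.1 Contributions

Section 4 proves all three results. Apart from elementary compactness, it uses only the descent lemma and the basic properties of projection.

- We prove the main theorem by exhibiting one compact set that every trajectory must leave (Theorem 1). No subsequence is extracted.
- We verify the weak LL property by the same device, for all projected gradient methods with vanishing errors at once (Theorem 2). No convergence rate is used.
- We place the accelerated method in this class by a one-line identity (Corollary 3). This removes the complexity analysis of Ghadimi and Lan [3], the heaviest ingredient of the earlier argument.

Section 5 contains complements that the main proof does not use, including the convex counterpart [1, Theorem 4.1].

**Relation to the Original Analysis.** The surrogate and its convergence theorem are due to [1] and its conference version [2]. So is the comparison with a constant trajectory [2, Lemma 3.2], which we reprove in one line. Theorem 1 draws on the same facts as the original proof and reaches the conclusion more directly. The larger saving lies in Theorem 2 and Corollary 3. The separate results on stationary points of the surrogates [1, Theorems 4.2 and 4.7] are not treated here.

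## 2 A Brief Review of Existing Proofs

The only earlier proof we know is that of [1], whose last part is deferred to [2, Theorem 3.1]. It selects the iterate of least residual on each optimal trajectory and passes to two nested subsequences. It then takes limits, first in the residual and then in the objective.

For projected gradient, the required uniform bound on the residual is [2, Lemma 3.1], which relies on the monotonicity of the residual in the step size [4, Theorem 10.9]. For the accelerated method the bound is imported from [3, Corollary 2]. Behind that corollary lies a weighted recursion that couples three sequences of iterates with three sequences of parameters. Table 1 compares the two routes.

**Table 1.** Ingredients of the proofs.

| Step | In [1], [2] | Here |
|---|---|---|
| General theorem | Best iterates, nested subsequences, two limit arguments | Exit from one compact set |
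| Projected gradient | Rate lemma and comparison of residuals across step sizes | Exit from one compact set |
| Accelerated method | Complexity theorem of [3] | Identity (8) |

Our tools are classical. Uniform decrease on compact sets away from stationarity is the mechanism of the convergence theorems of Zangwill [5] and Polak [6]. The principle that almost feasible, almost optimal points lie near the solution set goes back to Levitin and Polyak [7]. Descent methods with errors are studied in [8], [9], and terms built from earlier iterates are treated as perturbations in, for example, [10]. Our contribution is to show that these tools suffice for AIT.

Arbel and Mairal [11] and Bolte, Le, Pauwels and Vaiter [12] also study unrolling with a non-convex follower. They consider last-iterate surrogates under Morse-type assumptions and prove different statements.

## 3 The Trajectory and Its Surrogate

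Let $\mathcal Y$ be nonempty, compact and convex. The projection onto $\mathcal Y$ is continuous, and by [4, Section 6.5],

$$
p=\operatorname{Proj}_{\mathcal Y}(q)\iff p\in\mathcal Y\ \text{ and }\ \langle q-p,\,w-p\rangle\le0\ \text{ for all }w\in\mathcal Y.\tag{2}
$$

Define the projected gradient step, its residual and the set of stationary pairs by

$$
P_s(x,y):=\operatorname{Proj}_{\mathcal Y}\big(y-s\nabla_yf(x,y)\big),\qquad r_s(x,y):=\|y-P_s(x,y)\|,
$$

$$
\mathcal G:=\{(x,y)\in\mathcal X\times\mathcal Y:\ \langle\nabla_yf(x,y),\,w-y\rangle\ge0\ \text{ for all }w\in\mathcal Y\}.
$$

By (2), for every $s>0$ the zero set of $r_s$ in $\mathcal X\times\mathbb R^n$ is exactly $\mathcal G$.

An *LL method* assigns to each $(x,z)\in\mathcal X\times\mathcal Y$ a sequence $y_k=y_k(x,z)$ with $y_0=z$. We assume no continuity in $(x,z)$. The AIT surrogate problem is

$$
\min_{x\in\mathcal X,\;z\in\mathcal Y}\ \phi_K(x,z):=\max_{\sigma\le k\le K}F\big(x,y_k(x,z)\big).\tag{3}
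$$

Here $\sigma\in\{0,1\}$ is fixed. The proof in [1] uses indices from $0$, while its algorithm uses indices from $1$, so we allow both. Section 5.1 treats the mixed convention.

Two methods are used in [1] for non-convex $f$. The first is projected gradient,

$$
y_{k+1}=P_{s_k}(x,y_k),\qquad s_k\in[a,b]\subset(0,2/L),\tag{4}
$$

where $L>0$ is a Lipschitz constant of $\nabla_yf(x,\cdot)$. The second is the accelerated method of [3]. It starts from $u_0=v_0=z$ and sets

$$
\begin{aligned}
y_{k+1}&=(1-\theta_k)u_k+\theta_kv_k,\\
u_{k+1}&=P_\beta(x,y_{k+1}),\\
v_{k+1}&=\operatorname{Proj}_{\mathcal Y}\big(v_k-\lambda_k\nabla_yf(x,y_{k+1})\big),
\end{aligned}\tag{5}
$$

with $\theta_k=2/(k+1)$, $\beta=1/(2L)$ and $\lambda_k=k\beta/2$.

## 4 Theoretical Analysis

We first prove convergence for a general LL method, and then check the hypothesis for (4) and (5).

**Assumption 1.** Throughout this section:

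1. $F$, $f$ and $\nabla_yf$ are continuous on $\mathcal X\times\mathbb R^n$.
2. $\nabla_yf(x,\cdot)$ is $L$-Lipschitz for every $x\in\mathcal X$.
3. $\mathcal X$ and $\mathcal Y$ are nonempty and compact, and $\mathcal Y$ is convex.
4. Every minimizer $(x,y)$ of $F$ over $\mathcal G$ satisfies $y\in\mathcal S(x)$.

This is [1, Assumption 4.2] with two omissions. Convexity of $\mathcal X$ is not needed, and $\mathcal S(x)\ne\emptyset$ is automatic.

The set $\mathcal G$ is compact and contains the graph of $\mathcal S$. Put

$$
F^*:=\min_{\mathcal G}F,\qquad \mathcal X^*:=\{x:\ (x,y)\in\mathcal G\text{ and }F(x,y)=F^*\text{ for some }y\}.
$$

Then $\varphi\ge F^*$ on $\mathcal X$, with equality on $\mathcal X^*$ by Assumption 1(4). Thus $F^*=\min\varphi$, and $\mathcal X^*$ is a nonempty compact set of minimizers of $\varphi$.

### 4.1 Convergence Analysis for a General LL Method

The **weak LL property** of [1] consists of three conditions.

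- **(W1)** If $(x,z)\in\mathcal G$, then $y_k(x,z)=z$ for all $k$.
- **(W2)** All iterates $y_k(x,z)$ lie in one compact set $B$.
- **(W3)** For some $\alpha>0$,
$$
\delta_K:=\sup_{(x,z)\in\mathcal X\times\mathcal Y}\ \min_{\sigma\le k\le K}r_\alpha\big(x,y_k(x,z)\big)\longrightarrow0 .
$$

**Theorem 1** (main theorem; [1, Theorem 4.6]). *Suppose that the weak LL property holds, and let $(x_K,z_K)$ solve (3). Then $\operatorname{dist}(x_K,\mathcal X^*)\to0$, so every limit point of $\{x_K\}$ minimizes $\varphi$. Moreover, $\phi_K(x_K,z_K)\to\min\varphi$.*

*Proof.* Let $(x^*,y^*)$ minimize $F$ over $\mathcal G$. Its trajectory is constant by (W1), so

$$
\phi_K(x_K,z_K)\le\phi_K(x^*,y^*)=F^*.\tag{6}
$$

Fix $\varepsilon>0$. The compact set

$$
D:=\{(x,y)\in\mathcal X\times B:\ F(x,y)\le F^*,\ \operatorname{dist}(x,\mathcal X^*)\ge\varepsilon\}
$$

is disjoint from $\mathcal G$, so $r_\alpha$ has a positive lower bound on it. Once $\delta_K$ is below that bound, some pair $(x_K,y_k(x_K,z_K))$ with $\sigma\le k\le K$ lies outside $D$. This pair satisfies $F\le F^*$ by (6). Hence $\operatorname{dist}(x_K,\mathcal X^*)<\varepsilon$.

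The same argument with $D:=\{(x,y)\in\mathcal X\times B:F(x,y)\le F^*-\varepsilon\}$ gives $\phi_K(x_K,z_K)>F^*-\varepsilon$ for large $K$. Together with (6), this proves convergence of the values. ∎

The proof is unchanged if $z$ ranges over any set $\mathcal Z$ that contains $y^*$.

### 4.2 Verification for Projected and Accelerated Gradient

It remains to see why concrete trajectories leave such sets. Every late step taken inside one lowers $f$ by a fixed amount, and $f$ is bounded.

**Theorem 2.** *Let $0<a\le b<2/L$ and $e_k\to0$. Suppose that all iterates lie in $\mathcal Y$, and that for every $(x,z)$ and $k\ge1$ there is $s\in[a,b]$ with*

$$
\|y_{k+1}-P_s(x,y_k)\|\le e_k.
$$

*Then (W3) holds for every $\alpha>0$ and both values of $\sigma$.*

*Proof.* Let $y\in\mathcal Y$ and $p=P_s(x,y)$. Taking $w=y$ in (2) gives $\langle\nabla_yf(x,y),p-y\rangle\le-\|p-y\|^2/s$. The descent lemma [4, Lemma 5.7] states that

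$$
f(x,p)\le f(x,y)+\langle\nabla_yf(x,y),p-y\rangle+\tfrac L2\|p-y\|^2.
$$

Therefore

$$
f(x,y)-f\big(x,P_s(x,y)\big)\ \ge\ \Big(\frac1s-\frac L2\Big)\,r_s(x,y)^2.\tag{7}
$$

Fix $\varepsilon>0$ and let $D:=\{(x,y)\in\mathcal X\times\mathcal Y:r_\alpha(x,y)\ge\varepsilon\}$. This set is disjoint from $\mathcal G$, so the left side of (7) is continuous and positive on the compact set $D\times[a,b]$. It is thus at least $2\eta$ there, for some $\eta>0$.

Since $f$ is uniformly continuous on $\mathcal X\times\mathcal Y$, there is $k_0\ge1$, independent of $(x,z)$, such that an error of size at most $e_k$ changes $f$ by at most $\eta$ when $k\ge k_0$. Hence

$$
k\ge k_0\ \text{ and }\ (x,y_k)\in D\quad\Longrightarrow\quad f(x,y_{k+1})\le f(x,y_k)-\eta.
$$

Let $H:=\max f-\min f$ over $\mathcal X\times\mathcal Y$. Such a decrease cannot occur more than $H/\eta$ times in a row. So if $K\ge k_0+H/\eta$, every trajectory is outside $D$ at some index in $[k_0,K]$, and $\delta_K\le\varepsilon$. ∎

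**Corollary 3** ([1, Theorems 4.8 and 4.9]). *The methods (4) and (5) have the weak LL property, so Theorem 1 applies to both.*

*Proof.* If $(x,z)\in\mathcal G$, then $P_s(x,z)=z$ for all $s\ge0$. By induction every sequence in (4) and (5) stays at $z$, which is (W1).

Method (4) stays in $\mathcal Y$ and satisfies the hypothesis of Theorem 2 with $e_k=0$.

For (5) we have $y_1=z$. If $k\ge1$, then $u_k,v_k\in\mathcal Y$ and $\theta_k\in(0,1]$, so $y_{k+1}\in\mathcal Y$. Since $u_k=P_\beta(x,y_k)$,

$$
y_{k+1}-P_\beta(x,y_k)=\theta_k\,(v_k-u_k).\tag{8}
$$

Theorem 2 applies with $a=b=\beta$ and $e_k=\theta_k\operatorname{diam}\mathcal Y$. In both cases (W2) holds with $B=\mathcal Y$. ∎

The verification of (W3) used nothing about $v_k$ except that it lies in $\mathcal Y$. In particular, the coupling of $\theta_k$, $\beta$ and $\lambda_k$ on which [3] depends plays no role.

## 5 Extensions

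### 5.1 Continuous Methods: One Trajectory Suffices

If the iterates depend continuously on $(x,z)$, as they do for (4) and (5), the uniformity in (W3) can be dropped.

**Proposition 4.** *Suppose that Assumption 1 and (W1) hold and that each $y_k$ is continuous. Suppose also that, for each $(x,z)$, the closure of $\{(x,y_k(x,z)):k\ge0\}$ meets $\mathcal G$. If $(x_K,z_K)$ solves (3), with either value of $\sigma$, then every limit point of $\{x_K\}$ minimizes $\varphi$.*

*Proof.* Let $\bar x$ be a limit point, and pass to a subsequence with $(x_K,z_K)\to(\bar x,\bar z)$. Fixing $k\ge1$ and letting $K\to\infty$ in (6) gives $F(\bar x,y_k(\bar x,\bar z))\le F^*$.

The closure of $\{(\bar x,y_k(\bar x,\bar z)):k\ge1\}$ still meets $\mathcal G$, because $y_1=y_0$ if $(\bar x,y_0)\in\mathcal G$. It therefore contains a stationary pair with $F\le F^*$, so $\bar x\in\mathcal X^*$. ∎

Conditions (W2) and (W3) imply the closure hypothesis. Thus, for continuous methods, Proposition 4 also covers the mixed convention in which (W3) starts at $k=0$ and the maximum in (3) starts at $k=1$.

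For arbitrary discontinuous methods that mixed statement is false, which is why Theorem 1 uses one index range. Take $\mathcal X=\mathcal Y=[0,1]$, $f=y^2/2$ and $F=x\,h(y)$, where $h:\mathbb R\to[-1,1]$ is smooth, $h(0)=1$, and $h=-1$ on $[\frac12,1]$. Then $\varphi(x)=x$ and $r_1(x,y)=|y|$. Define

$$
y_1=(1-y_0)\,\mathbf 1[y_0>0],\qquad y_k=y_{k-1}\,\mathbf 1[y_{k-1}>1-1/k]\quad(k\ge2).
$$

For $k\ge1$ this gives $y_k=1-z$ if $0<z<1/k$, and $y_k=0$ otherwise. So (W1) and (W2) hold, and $\min_{0\le k\le K}r_1(x,y_k)\le1/K$. Yet $(x_K,z_K)=(1,\frac1{2K})$ minimizes $\max_{1\le k\le K}F(x,y_k)$, while the only minimizer of $\varphi$ is $0$.

### 5.2 Recovering the Residual Rate

The proof needs no rate, but (8) also yields the $O(K^{-1/2})$ bound that [1] takes from [3]. Under Assumption 1, let $d:=\operatorname{diam}\mathcal Y$ and $\Lambda:=\max_{\mathcal X\times\mathcal Y}\|\nabla_yf\|$. For method (5) and $k\ge1$, relations (7) and (8) give

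$$
\tfrac{3L}2\,r_\beta(x,y_k)^2\le f(x,y_k)-f(x,y_{k+1})+\frac{2\Lambda d}{k+1}.
$$

Sum over $N\le k<2N$. The differences of $f$ contribute at most $\Lambda d$, and the errors at most $2\Lambda d$. Hence

$$
\min_{N\le k<2N}r_\beta(x,y_k)^2\le\frac{2\Lambda d}{LN}.
$$

This does not recover the finer bounds of [3] for nearly convex objectives, which [1] does not use.

### 5.3 BLOs with Convex LL Subproblem

For a convex follower, [1] builds on [13] and uses the last iterate together with a prior $g$ on the initial point. The same compactness argument applies.

Let $\mathcal X,\mathcal Y,\mathcal Z$ be nonempty and compact, and let $F,f,g$ be continuous. Assume that the iterates lie in $\mathcal Y$, as they do for the methods of [1] and as its proof tacitly uses. Write $q(x,y):=f(x,y)-\min_{\mathcal Y}f(x,\cdot)$.

**Theorem 5** ([1, Theorem 4.1]). *Suppose that $F(x,y_K(x,z))\to\varphi(x)$ pointwise and $q(x,y_K(x,z))\to0$ uniformly on $\mathcal X\times\mathcal Z$. If $(x_K,z_K)$ minimizes $F(x,y_K(x,z))+g(z)$ over $\mathcal X\times\mathcal Z$, then every limit point of $\{x_K\}$ minimizes $\varphi$.*

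*Proof.* By uniform continuity of $f$, the function $q\ge0$ is continuous on $\mathcal X\times\mathcal Y$. Its zero set is the graph of $\mathcal S$. Define $F^*$ and $\mathcal X^*$ as in Section 4, with this compact graph in place of $\mathcal G$.

Choose $x^*\in\mathcal X^*$ and a minimizer $z^*$ of $g$ on $\mathcal Z$, and put $\hat y_K:=y_K(x_K,z_K)$. Since $g(z^*)\le g(z_K)$, optimality gives

$$
F(x_K,\hat y_K)\le F\big(x^*,y_K(x^*,z^*)\big)\longrightarrow F^*.
$$

So $\max\{q,F-F^*\}$ tends to zero along $(x_K,\hat y_K)$. For every $\varepsilon>0$, this function is continuous and positive on the compact set $\{(x,y)\in\mathcal X\times\mathcal Y:\operatorname{dist}(x,\mathcal X^*)\ge\varepsilon\}$. Hence $\operatorname{dist}(x_K,\mathcal X^*)<\varepsilon$ for all large $K$. ∎

## 6 Conclusion

The convergence of AIT follows from two facts. An optimal trajectory stays in the sublevel set $\{F\le F^*\}$, and no trajectory stays long in a compact set free of stationary pairs. The second fact needs only strict descent and survives vanishing errors. One argument therefore covers both projected and accelerated gradient, with no appeal to a complexity theorem.
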